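# When Does a Second Sample Debias Adam? The Error Floor of the ALSO Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adam estimator in the analysis of ALSO builds its numerator and its scalar denominator from independent gradient samples. We ask whether this removes the bias of Adam at fixed $(\beta_1,\beta_2)$. With momentum, in general it does not. Consider smooth nonconvex–concave problems with fixed problem constants, bounded noise, and a denominator bounded away from zero. The worst-case stationarity error that remains after tuning constant step sizes has exact order
$$\beta_1\sqrt{1-\beta_1}\;\frac{1-\beta_2}{1-\beta_1\beta_2}.$$
For $\beta_1\ge1/2$, the one-sample method has the same order. For every $\beta_1>0$ and $\beta_2$, we also give two convex piecewise linear losses on whose average the two-sample method diverges almost surely, under every nonincreasing, nonsummable step size sequence. The second sample does remove the bias if the stochastic gradients are bounded and $\alpha$-Hölder. For smooth minimization with fixed $\beta_1>0$ and constant steps, the dimension-free complexity is then $O(\varepsilon^{-4})$ for $\alpha\ge1/2$ and $\Theta(\varepsilon^{-2-1/\alpha})$ for $\alpha\le1/2$.

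---

**Algorithm 1** One-Sample Adam Descent Ascent

**Require:** $(x_0,y_0)$, steps $(\eta_x,\eta_y)$, $\beta_1,\beta_2\in[0,1)$, $\delta\ge0$, $m_{-1}=0$, $v_{-1}>0$

**for** $t=0,\dots,T-1$ **do**
- draw stochastic gradients $(g_t,g_t^y)$ at $z_t=(x_t,y_t)$
- $S_t\leftarrow\|g_t\|^2+\delta^2$
- $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$
- $v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)S_t$, $\quad b_t\leftarrow\sqrt{v_t}$
- $x_{t+1}\leftarrow x_t-\eta_xm_t/b_t$, $\quad y_{t+1}\leftarrow\Pi_{\mathcal Y}(y_t+\eta_yg_t^y)$

**return** $\bar x$, uniform on $\{x_t\}_{t=0}^{T-1}$

**Algorithm 2** Two-Sample ALSO

Run Algorithm 1 with $S_t\leftarrow\|\tilde g_t\|^2+\delta^2$, where $\tilde g_t$ is a second, independent primal stochastic gradient at $z_t$.

---

With $\delta=0$, Algorithm 2 is the unregularized version of ALSO [2] analyzed in [1]. Its second sample is meant to make the weights $1/b_k$ independent of the noise they multiply. In Adam [3] they are dependent. One channel of dependence remains, however. The sample $g_t$ moves the iterate, this changes the law of $\tilde g_{t+1},\tilde g_{t+2},\dots$, and $g_t$ is still in the momentum when those samples arrive. We determine the size of the resulting bias.

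**Assumption 0.1** (Objective)**.** The set $\mathcal Y$ is convex and compact, with Euclidean diameter at most $D$. The function $f:\mathbb R^m\times\mathcal Y\to\mathbb R$ is $\ell$-smooth, $L$-Lipschitz in $x$, and concave in $y$. The function $\Phi=\max_{y\in\mathcal Y}f(\cdot,y)$ is bounded below.

We write $\Delta_\Phi=\Phi(x_0)-\inf\Phi$ and $\Delta_t=\Phi(x_t)-f(x_t,y_t)$. A *minimization problem* is one in which $\mathcal Y$ is a point.

**Assumption 0.2** (Oracle)**.** The estimates $g(z,\zeta)$ and $g^y(z,\zeta)$ are measurable and unbiased for $\nabla_xf(z)$ and $\nabla_yf(z)$. Each has variance at most $\sigma^2$. Every draw uses a fresh independent seed $\zeta$, which $g_t$ and $g_t^y$ may share.

**Assumption 0.3** (Denominator)**.** Almost surely, $b_t\ge\underline b>0$ for $0\le t<T$. The constant $G$ satisfies $v_{-1}\le G^2$ and $\mathbb E\|g(z,\zeta)\|^2+\delta^2\le G^2$ for all $z$.

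Such a $G$ always exists. The bound on $b_t$ holds with $\underline b=\delta$ if $v_{-1}\ge\delta^2>0$. It holds with $\underline b^2=v_{-1}/4$ if $\beta_2=1-1/T$ and $T\ge2$.

**Definition 0.4** (Stationarity Error)**.** Let $\Phi_{1/2\ell}(x)=\min_w\{\Phi(w)+\ell\|w-x\|^2\}$. The error of a run is $\mathrm{Err}=\mathbb E\|\nabla\Phi_{1/2\ell}(\bar x)\|$.

The momentum parameters enter through
$$\tau=\Big\lceil\frac1{1-\beta_1}\Big\rceil,\qquad \kappa=\frac{1-\beta_2}{1-\beta_1\beta_2},\qquad \boxed{\Lambda=\beta_1\sqrt{1-\beta_1}\,\kappa.}$$

**Definition 0.5** (Oscillation of the Norm Law)**.** Let $P_z$ be the law of $\|g(z,\zeta)\|^2+\delta^2$, and let $d_W$ be the 1-Wasserstein distance. We denote by $\omega$ any constant such that $d_W(P_{z_s},P_{z_t})\le\omega$ almost surely whenever $0\le s,t\le T$ and $|t-s|\le\tau$. The choice $\omega=2G^2$ is always valid.

**Theorem 0.6** (Main)**.** *Under Assumptions 0.1–0.3, Algorithm 2 with $\eta_y\le1/(2\ell)$ satisfies*
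$$\mathrm{Err}\le C\sqrt{\frac1{\eta_xT}+\tau\Big(\eta_x+\frac1T\Big)+\mathcal E_y}\;+\;\frac{4G\sigma\omega}{\underline b^3}\,\Lambda, \tag{1}$$
*where*
$$\mathcal E_y=\sqrt{\eta_x/\eta_y}+\eta_y+\frac1{\eta_yT}.$$
*For minimization problems one may take $\mathcal E_y=0$. The constant $C$ depends only on $\ell,L,D,\sigma,G,\underline b$ and upper bounds on $\Delta_\Phi,\Delta_0$.*

*If $\|g\|^2+\delta^2\le G^2$ almost surely, then Algorithm 1 satisfies (1) with the additional term $2\sigma(G/\underline b)^3(1-\beta_1)\kappa$.*

**Corollary 0.7** (Two Ways to Remove the Bias)**.** *Fix $\beta_1$ and let Assumptions 0.1–0.2 hold. With suitable constant steps, Algorithm 2 reaches $\mathrm{Err}\le\varepsilon$ in the following cases.*

1. *If $\beta_2=1-1/T$, then $T=O(\varepsilon^{-8})$ suffices.*
2. *Fix any $\beta_2$. Suppose that Assumption 0.3 holds uniformly in $T$, that $\|g\|,\|g^y\|\le G$ almost surely, and that $d_W(P_z,P_{z'})\le H\|z-z'\|^\alpha$ for some $\alpha\in(0,1]$. Put $q=\max\{2,1/\alpha\}$. Then $T=O(\varepsilon^{-6-q})$ suffices, and $T=O(\varepsilon^{-2-q})$ suffices for minimization.*

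For the lower bounds we normalize $v_{-1}=1$ and fix any $\delta\in[0,1/2]$.

**Definition 0.8** (Error Floor)**.** Let $\mathcal C$ be the class of problems, in any dimension, that satisfy Assumptions 0.1–0.2 with $\ell=L=D=1$, $\sigma^2=2$, $\Delta_\Phi,\Delta_0\le1$, and
$$\tfrac14\le\|g\|^2+\delta^2\le2\quad\text{almost surely}.$$
The *floor* of an algorithm is $\inf_{\eta_x,\eta_y>0}\limsup_{T\to\infty}\sup_{\mathcal C}\mathrm{Err}$.

On $\mathcal C$, Assumption 0.3 holds with $\underline b=1/2$ and $G^2=2$.

**Theorem 0.9** (Matching Lower Bound)**.** *There is a universal $c>0$ with the following property. For all $\beta_1\in(0,1)$ and $\beta_2\in[0,1)$ there is $T_0$ such that both algorithms have $\mathrm{Err}\ge c\Lambda$:*

1. *on one fixed convex–concave problem in $\mathcal C$ with $x\in\mathbb R$ and $y\in\mathbb R^2$, for all $\eta_x>0$, all $0<\eta_y\le(1-\beta_1)/2$, and all $T\ge T_0$;*
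2. *for each $T\ge T_0$, on a convex minimization problem in $\mathcal C$ of dimension $T+1$, for all $\eta_x>0$.*

*Consequently, the floor of Algorithm 2 is $\Theta(\Lambda)$ for all $\beta_1,\beta_2\in[0,1)$. The floor of Algorithm 1 is $\Theta(\Lambda)$ whenever $\beta_1\ge1/2$. All implied constants are universal.*

**Theorem 0.10** (Hölder Threshold)**.** *Fix $\beta_1\in(0,1)$, $\beta_2\in[0,1)$ and $\alpha\in(0,1]$. Let $\mathcal C_\alpha$ consist of the minimization problems in $\mathcal C$ with $\|g(x,\zeta)-g(x',\zeta)\|\le\|x-x'\|^\alpha$ for every seed. Let $T_\alpha(\varepsilon)$ be the least $T$ for which some constant step gives Algorithm 2 error at most $\varepsilon$ on all of $\mathcal C_\alpha$. As $\varepsilon\to0$,*
$$T_\alpha(\varepsilon)=O(\varepsilon^{-4})\ \text{ if }\alpha\ge\tfrac12,\qquad T_\alpha(\varepsilon)=\Theta(\varepsilon^{-2-1/\alpha})\ \text{ if }\alpha\le\tfrac12 .$$

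The last result drops smoothness. It shows that a kink in the objective can cause the same bias even when the noise does not depend on the iterate.

**Theorem 0.11** (Divergence on Two Convex Losses)**.** *For all $\beta_1\in(0,1)$ and $\beta_2\in[0,1)$ there are $A,\lambda>0$ with the following property. Let*
$$f_\pm(w,u)=\lambda^4|w|+\lambda\max\{2u,-u\}\pm\big(\sqrt{1-\delta^2}\,w+\lambda Au\big),\qquad f=\tfrac12(f_++f_-).$$
*Run Algorithm 2 with subgradients of uniformly sampled losses, using the left derivative at $u=0$. For every starting point and every deterministic nonincreasing sequence of steps $\eta_t>0$ with $\sum_t\eta_t=\infty$,*
$$\liminf_{T\to\infty}\frac{f(x_T)}{\sum_{t<T}\eta_t}>0\quad\text{almost surely}.$$

**Discussion.** The proof of [1, Lemma 0.19] treats the future denominators as independent of the current iterate and noise. Theorem 0.9 shows that this step is not valid, even when $b_t$ stays close to its initial value. The $O(\varepsilon^{-8})$ conclusion of [1], which matches the bound for SGDA in [4], survives when $\beta_2=1-1/T$, by Corollary 0.7. We do not claim that this exponent is optimal: other methods attain $O(\varepsilon^{-6})$ [5]. Our floor is sharp in $(\beta_1,\beta_2)$, but we do not claim sharpness in $G/\underline b$.

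The counterexamples to Adam in [6–9] concern the method in which one sample enters both moments. Convergence analyses avoid them by taking $\beta_2$ close to one [10, 11] or $\beta_1$ close to one [12], and $\Lambda$ vanishes in both limits. AdaShift [13] and ADOPT [14] change the update to break the correlation. ADOPT normalizes each gradient before it enters the momentum, and attains $O(\varepsilon^{-4})$ in smooth minimization for any $\beta_2$. Our lower bounds do not apply to these two methods. An and Huo [15] study delayed preconditioners with momentum and dependent data.

In Algorithm 2 the seeds are independent, and the two moments share no sample at any lag. We know of no earlier nonconvergence result in this situation, and of no earlier matching bounds on its floor. The extra term for Algorithm 1 in Theorem 0.6 has order $\Lambda\sqrt{1-\beta_1}/\beta_1$. So for large momentum, the correlation that the second sample removes is a lower-order part of the worst-case bias. Since $x$ is scalar in Theorem 0.9(1), that lower bound also covers coordinatewise normalization.

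Lemma 0.14 adapts the Poisson equation method of stochastic approximation [16], and Lemma 0.15 is the block argument of [4]. Drift caused by state-dependent noise is known in physics as a ratchet effect [17].

---

Throughout the proofs, $\mathcal F_t$ is the history before the draws of step $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Sums over $t$ run from $0$ to $T-1$ unless indicated. Put $e_t=g_t-\nabla_xf(z_t)$ and split $m_t=M_t+N_t$, where
$$M_t=(1-\beta_1)\sum_{k=0}^t\beta_1^{t-k}\nabla_xf(z_k),\qquad N_t=(1-\beta_1)\sum_{k=0}^t\beta_1^{t-k}e_k,\qquad N_{-1}=0 .$$
We write $p=\nabla\Phi_{1/2\ell}$ and $p_t=p(x_t)$.

**Lemma 0.12** (Moreau Envelope)**.** *Under Assumption 0.1, $p$ is $2\ell$-Lipschitz, $\|p\|\le L$, and*
$$\langle p_t,\nabla_xf(z_t)\rangle\ge\tfrac14\|p_t\|^2-2\ell\Delta_t .$$
*If $\Phi$ is $\ell$-smooth, then $\|\nabla\Phi\|\le\frac32\|p\|$.*

*Proof.* The function $\Phi$ is $\ell$-weakly convex and $L$-Lipschitz. Let $\hat x$ be the proximal point of $x$. It is standard that $p(x)=2\ell(x-\hat x)\in\partial\Phi(\hat x)$ and that $p$ is $2\ell$-Lipschitz [18, 19]. The inclusion gives $\|p\|\le L$ and the last claim. By smoothness of $f$ and the inequality $\Phi(\hat x)+\ell\|\hat x-x\|^2\le\Phi(x)$,
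$$\langle\nabla_xf(x,y),\hat x-x\rangle\le\Phi(x)-f(x,y)-\tfrac\ell2\|\hat x-x\|^2 .$$
Multiply by $-2\ell$. □

**Lemma 0.13** (Moments of the Estimator)**.** *Let $\nu^2=(1-\beta_1)\sigma^2$. Both algorithms satisfy $\mathbb E\|m_t\|^2\le G^2$, $\mathbb Ev_t\le G^2$ and $\mathbb E\|N_t\|^2\le\nu^2$. Algorithm 2 also satisfies*
$$\mathbb E\,b_t\|N_{t-1}\|^2\le G\nu^2,\qquad \mathbb E\,b_t\|N_t\|^2\le G\nu^2. \tag{2}$$

*Proof.* The bound on $m_t$ follows from convexity. The next two follow by induction from
$$\mathbb E_tv_t\le\beta_2v_{t-1}+(1-\beta_2)G^2,\qquad \mathbb E_t\|N_t\|^2\le\beta_1\|N_{t-1}\|^2+(1-\beta_1)\nu^2 .$$
Suppose that $\mathbb E\,v_{t-1}\|N_{t-1}\|^2\le G^2\nu^2$, which holds for $t=0$. The first inequality gives $\mathbb E\,v_t\|N_{t-1}\|^2\le G^2\nu^2$. In Algorithm 2, $v_t$ and $N_t$ are independent given $\mathcal F_t$, so the second gives $\mathbb E\,v_t\|N_t\|^2\le G^2\nu^2$. This closes the induction, and Cauchy–Schwarz yields (2). □

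We next define the total weight that a gradient would receive if all future $S_k$ had a fixed law $P$ on $[0,\infty)$ with finite mean. Let $\psi(v)=\max\{v,\underline b^2\}^{-1/2}$. Let $V_0=v$ and $V_k=\beta_2V_{k-1}+(1-\beta_2)S'_k$, with independent $S'_k\sim P$. Set
$$W_P(v)=(1-\beta_1)\sum_{k\ge0}\beta_1^k\,\mathbb E\psi(V_k),\qquad \overline W_P(v)=\mathbb E\,W_P(V_1).$$
Both functions take values in $(0,1/\underline b]$.

**Lemma 0.14** (Decomposition of the Noise)**.** *Define*
$$\rho_t^P=\frac{\beta_1}{1-\beta_1}\big[W_P(v_t)-\overline W_P(v_{t-1})\big],\qquad U_t^P=\frac{\beta_1}{1-\beta_1}\overline W_P(v_{t-1})N_{t-1}.$$
*For arbitrary sequences $e_t$ and $S_t\ge0$ with $b_t\ge\underline b$,*
$$\boxed{\frac{N_t}{b_t}=W_P(v_t)\,e_t+\rho_t^PN_{t-1}+U_t^P-U_{t+1}^P.} \tag{3}$$
*The map $S\mapsto W_P(\beta_2v+(1-\beta_2)S)$ is Lipschitz with constant $(1-\beta_1)\kappa/(2\underline b^3)$, and*
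$$|\overline W_P(v)-\overline W_{P'}(v)|\le\frac{\kappa}{2\underline b^3}\,d_W(P,P'). \tag{4}$$

*Proof.* The definition gives $W_P=(1-\beta_1)\psi+\beta_1\overline W_P$. Hence
$$(1-\beta_1)N_t/b_t=W_P(v_t)N_t-\beta_1\overline W_P(v_t)N_t .$$
Substituting $N_t=\beta_1N_{t-1}+(1-\beta_1)e_t$ in the first term on the right gives (3).

The function $\psi$ is $1/(2\underline b^3)$-Lipschitz, and $\partial V_k/\partial v=\beta_2^k$. Thus $W_P$ is Lipschitz with constant $(1-\beta_1)/(2\underline b^3(1-\beta_1\beta_2))$, which proves the second claim.

Finally, couple the inputs for $P$ and $P'$ optimally. The two chains satisfy $\mathbb E|V_{k+1}-V'_{k+1}|\le(1-\beta_2^{k+1})d_W(P,P')$. Since $(1-\beta_1)\sum_{k\ge0}\beta_1^k(1-\beta_2^{k+1})=\kappa$, we get (4). □

The second sample makes the first term of (3) conditionally centered. It does not center the second term.

**Lemma 0.15** (Dual Gap)**.** *In the setting of Theorem 0.6, both algorithms satisfy $\frac1T\sum_t\mathbb E\Delta_t\le C(\eta_x+\mathcal E_y)$.*

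*Proof.* For minimization, $\Delta_t=0$. In general, let $y\in\mathcal Y$ be $\mathcal F_t$-measurable and put $d=y_{t+1}-y_t$. Concavity, smoothness and the projection inequality give
$$f(x_t,y)-f(x_t,y_{t+1})\le\langle\nabla_yf(z_t),y-y_{t+1}\rangle+\tfrac\ell2\|d\|^2,$$
$$2\eta_y\langle g_t^y,y-y_{t+1}\rangle\le\|y-y_t\|^2-\|y-y_{t+1}\|^2-\|d\|^2 .$$
The noise $e^y=g_t^y-\nabla_yf(z_t)$ satisfies $\mathbb E_t\langle e^y,y-y_t\rangle=0$ and $\langle e^y,d\rangle\le\eta_y\|e^y\|^2+\|d\|^2/(4\eta_y)$. Since $\eta_y\le1/(2\ell)$,
$$\mathbb E_t[f(x_t,y)-f(x_t,y_{t+1})]\le\frac{\|y-y_t\|^2-\mathbb E_t\|y-y_{t+1}\|^2}{2\eta_y}+\eta_y\sigma^2 .$$

Split time into blocks of length $B$, the last possibly shorter. On a block starting at $s$, let $y$ maximize $f(x_s,\cdot)$. Lipschitz continuity gives
$$\Delta_t\le f(x_t,y)-f(x_t,y_{t+1})+f(z_{t+1})-f(z_t)+2L\|x_t-x_s\|+L\|x_{t+1}-x_t\| .$$
Put $h=L\eta_xG/\underline b$. Then $L\,\mathbb E\|x_{t+1}-x_t\|\le h$ and $\mathbb Ef(z_T)-f(z_0)\le\Delta_0+Th$. Summing over all blocks,
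$$\frac1T\sum_t\mathbb E\Delta_t\le(B+1)h+\Big(\frac1B+\frac1T\Big)\frac{D^2}{2\eta_y}+\eta_y\sigma^2+\frac{\Delta_0}T .$$
Take $B=\lceil(\eta_x\eta_y)^{-1/2}\rceil$. □

The next three lemmas serve the lower bounds. From now on, $\xi_t$ denotes a uniform random sign contained in the seed of $g_t$, and
$$n_t=\beta_1n_{t-1}+(1-\beta_1)\xi_t,\qquad n_{-1}=0 .$$

**Lemma 0.16** (Linear Response)**.** *Let $v_{-1}=1$. Let $e_t,S_t$ be real sequences with $|e_t|\le2$ and $|S_t-1|\le\theta\le1/8$. Then*
$$\frac{N_t}{b_t}=W(v_t)e_t-\frac{\beta_1\kappa}2(S_t-1)N_{t-1}+r_t+U_t-U_{t+1},$$
*where $W$ is a deterministic function with values in $(0,2]$, $U_0=0$, $|U_t|\le4\tau$, and $|r_t|\le\beta_1\kappa\theta^2|N_{t-1}|$.*

*Proof.* Apply (3) with $\underline b=1/2$ and $P$ the point mass at $1$. For $|v-1|\le\theta$,
$$W'(v)=-\frac{1-\beta_1}2\sum_{k\ge0}(\beta_1\beta_2)^k\big(1+\beta_2^k(v-1)\big)^{-3/2}.$$
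The last factor in each term is within $2\theta$ of $1$. Also $\overline W(v_{t-1})=W(v_t-(1-\beta_2)(S_t-1))$. The mean value theorem therefore gives $|\rho_t^P+\frac{\beta_1\kappa}2(S_t-1)|\le\beta_1\kappa\theta^2$. □

**Lemma 0.17** (From Correlation to Error)**.** *Let $0<\mu,\theta\le1/16$, $\gamma\in[2/3,1]$ and $F(w)=\mu\sqrt{1+w^2}$. Consider either algorithm with $v_{-1}=1$, $\ell=1$ and $\Phi(x)=F(w)$, where $w$ is the first coordinate of $x$ and $w_0=1$. Suppose that, for some $\mathcal F_t$-measurable $s_t\in[-1,1]$,*
$$(g_t)_1=F'(w_t)+\xi_t\sqrt{\gamma^2+\theta s_t},\qquad |S_t-1-\theta s_t|\le3|F'(w_t)|. \tag{5}$$
*Then, for every $\eta_x>0$ and every $T$,*
$$\frac{6T}\mu\,\mathrm{Err}\ge\max\Big\{1,\ \frac{\beta_1\kappa\theta}2\sum_t\Big(\gamma\,\mathbb E[s_tn_{t-1}]-5\theta\sqrt{1-\beta_1}\Big)-4\tau\Big\}.$$

*Proof.* Here $M_t,N_t,e_t$ refer to first coordinates. Let $Z=\sum_t|F'(w_t)|$. By Lemma 0.12, the left side is at least $4\,\mathbb EZ/\mu$. Since $Z\ge F'(1)=\mu/\sqrt2$, it is at least $1$.

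We have $v_t\in[3/4,5/4]$ and $|w_{t+1}-w_t|\le2\eta_x$. We claim that
$$w_T-w_0\le2\eta_x\,\#\{t<T:w_t\ge1\}\le3\eta_xZ/\mu .$$
The first inequality is clear if $w_T<1$ or if the path never falls below $1$. Otherwise, let $k$ be its last time below $1$. Then $w_T-1\le2\eta_x(T-k)$, and the $T-k$ times $0,k+1,\dots,T-1$ are counted. The second inequality uses $F'\ge\mu/\sqrt2$ on $[1,\infty)$.

Let $v_t^\circ$ follow the recursion for $v_t$ with input $1+\theta s_t$, and put $b_t^\circ=\sqrt{v_t^\circ}$. Then
$$\sum_t|1/b_t-1/b_t^\circ|\le\sum_t|v_t-v_t^\circ|\le3Z .$$
Also $|N_t|\le2$ and $\sum_t|M_t|/b_t\le2Z$. Therefore
$$-\sum_t\frac{N_t}{b_t^\circ}\le\frac{w_T-w_0}{\eta_x}+8Z\le\frac{4Z}\mu .$$

Apply Lemma 0.16 to $v_t^\circ$ and take expectations. The term $W(v_t^\circ)e_t$ has mean zero, because $v_t^\circ$ is $\mathcal F_t$-measurable. Since $|\sqrt{\gamma^2+\theta s_t}-\gamma|\le\theta$, orthogonality of martingale differences gives
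$$\mathbb E|N_t-\gamma n_t|\le\theta\sqrt{1-\beta_1},\qquad \mathbb E|N_t|\le2\sqrt{1-\beta_1}.$$
Substituting these bounds proves the claim. □

**Lemma 0.18** (Two Reflected Walks)**.** *There is a universal $c_0\in(0,1/3]$ such that, for every $\beta_1\in(0,1)$, some $a\in(0,1/2]$ has the following property. For any $R\ge1/(1-\beta_1)$, let*
$$Z_0^\pm=0,\qquad Z_{t+1}^\pm=\Pi_{[0,R]}(Z_t^\pm\pm\xi_t-a),\qquad s_t=\operatorname{sign}(Z_t^+-Z_t^-),$$
*with $\operatorname{sign}0=0$. Then $\mathbb E[s_tn_{t-1}]\ge c_0\sqrt{1-\beta_1}$ for all $t\ge\tau$.*

*Proof.* If $\beta_1\ge3/4$, take $k=\lfloor1/(1-\beta_1)\rfloor$, $a=k^{-1/2}$ and $j=2\sqrt k$. Otherwise take $k=j=1$ and $a=1/2$. In both cases,
$$k\le\min\{R,\tau\},\qquad k\ge\frac1{4(1-\beta_1)},\qquad j\ge\sqrt k,\qquad \beta_1^{k-1}\ge e^{-1}.$$
Let $\Sigma=\xi_{t-k}+\dots+\xi_{t-1}$ and $\mathcal A=\{\Sigma\ge j\}$. The probability of $\mathcal A$ is positive for each $k$ that occurs, and it has a positive limit as $k\to\infty$. Hence $\mathbb P(\mathcal A)\ge p_*$ for a universal $p_*>0$.

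The variable $s_t$ is an odd, coordinatewise nondecreasing function of the signs. So $\mathbb E[s_t\xi_i]\ge0$ for every $i$. Moreover, $\mathbb E[s_t\mid\Sigma]$ is odd in $\Sigma$. It is also nondecreasing in $\Sigma$, as one sees by flipping a uniformly chosen negative sign in the window. Thus $\Sigma\,\mathbb E[s_t\mid\Sigma]\ge0$, and
$$\mathbb E[s_tn_{t-1}]\ge\frac{1-\beta_1}e\,\mathbb E[s_t\Sigma]\ge\frac{1-\beta_1}e\,j\,\mathbb E[s_t1_{\mathcal A}]. \tag{6}$$

Comparison with the walk restarted from $0$ at time $t-k$ gives $Z_t^+\ge\Sigma-ak$. Also,
$$Z_t^-\le\max_{0\le i\le t}\sum_{r=t-i}^{t-1}(-\xi_r-a).$$
Since $\mathbb Ee^{2a(-\xi-a)}\le1$, the maximal inequality for nonnegative supermartingales gives $\mathbb P(Z_t^-\ge z)\le e^{-2az}$.

In the first case, $Z_t^+\ge\sqrt k$ on $\mathcal A$. An increasing and a decreasing event of independent signs are nonpositively correlated (Harris's inequality), so $\mathbb P(Z_t^-\ge\sqrt k\mid\mathcal A)\le e^{-2}$.

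In the second case, $Z_t^+\ge1/2$ on $\mathcal A$. There, $Z_t^-\ge1/2$ requires $Z_{t-1}^-\ge2$. This event is independent of $\mathcal A$ and has probability at most $e^{-2}$.

In both cases $\mathbb E[s_t\mid\mathcal A]\ge1-2e^{-2}\ge1/2$. By (6), we may take $c_0=p_*/(4e)$. □

**Proof of Theorem 0.6.** Put $Q_t=\mathbb E[\|p_t\|^2/b_t]$, $Q=\frac1T\sum_tQ_t$ and $X=\sqrt{GQ}$. By Cauchy–Schwarz, $\mathrm{Err}\le X$. Smoothness of the envelope gives
$$\frac1T\sum_t\mathbb E\frac{\langle p_t,M_t+N_t\rangle}{b_t}\le\frac{\Delta_\Phi}{\eta_xT}+\frac{\ell\eta_xG^2}{\underline b^2}. \tag{7}$$

*The term with $M_t$.* For $k\le t$, Lemma 0.12 gives
$$\langle p_t,\nabla_xf(z_k)\rangle\ge\tfrac14\|p_t\|^2-2\ell\Delta_k-\tfrac32L\|p_t-p_k\|,$$
and $\mathbb E\|p_t-p_k\|\le2\ell\eta_x(t-k)G/\underline b$. Sum with weights $(1-\beta_1)\beta_1^{t-k}$, whose total is $1-\beta_1^{t+1}$. Divide by $b_t$, and use $b_t\ge\underline b$ in the negative terms. With Lemma 0.15, this yields
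$$\frac1T\sum_t\mathbb E\frac{\langle p_t,M_t\rangle}{b_t}\ge\frac Q4-C\Big(\tau\eta_x+\frac\tau T+\mathcal E_y\Big). \tag{8}$$

*The term with $N_t$.* Choose a residue $i$ modulo $\tau$ such that
$$\sum_{t\equiv i}\sqrt{Q_t}\le\frac1\tau\sum_t\sqrt{Q_t}.$$
This choice is deterministic. Cut time into blocks that end at the times $t\equiv i$. Let $R_t$ be the law $P_{z_s}$ at the first time $s$ of the block containing $t$; it is $\mathcal F_t$-measurable. With $U_t=U_t^{R_t}$, identity (3) becomes
$$\frac{N_t}{b_t}=W_{R_t}(v_t)e_t+\rho_t^{R_t}N_{t-1}+j_tN_t+U_t-U_{t+1},$$
where $j_t=\frac{\beta_1}{1-\beta_1}(\overline W_{R_{t+1}}-\overline W_{R_t})(v_t)$.

In Algorithm 2, the first term has conditional mean zero. Put $K=\beta_1\kappa\omega/(2\underline b^3)$. Given $\mathcal F_t$, the variable $S_t$ has law $P_{z_t}$. Hence the two Lipschitz bounds of Lemma 0.14 give
$$|\mathbb E_t\rho_t^{R_t}|\le K,\qquad |j_t|\le\tau K\,1_{\{t\equiv i\}} .$$
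By (2), both $\mathbb E\|p_t\|\|N_{t-1}\|$ and $\mathbb E\|p_t\|\|N_t\|$ are at most $\nu\sqrt{GQ_t}$. After pairing with $p_t$, taking expectations and averaging over $t$, the second and third terms together are at most $2K\nu X$ in absolute value.

For the last two terms, $U_0=0$ gives
$$\sum_t\langle p_t,U_t-U_{t+1}\rangle=\sum_{t=1}^{T-1}\langle p_t-p_{t-1},U_t\rangle-\langle p_{T-1},U_T\rangle .$$
The $L^2$ norms of $U_t$ and $p_t-p_{t-1}$ are at most $\tau\nu/\underline b$ and $2\ell\eta_xG/\underline b$. So this sum has expected absolute value at most $C\tau(\eta_xT+1)$.

*Conclusion.* Let $\mathcal E$ be the expression under the square root in (1). Combining these estimates with (7) and (8) gives
$$X^2\le C\mathcal E+8GK\nu X .$$
Hence $X\le\sqrt{C\mathcal E}+8GK\nu$. Since $8GK\nu=4G\sigma\omega\Lambda/\underline b^3$, this is (1).

Independence of the two samples was used only in (2) and to center $W_{R_t}(v_t)e_t$. For Algorithm 1 with $S_t\le G^2$, (2) follows from $b_t\le G$. Moreover,
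$$\|\mathbb E_t[W_{R_t}(v_t)e_t]\|=\big\|\mathbb E_t\big[\big(W_{R_t}(v_t)-W_{R_t}(\beta_2v_{t-1})\big)e_t\big]\big\|\le\frac{(1-\beta_1)\kappa G^2\sigma}{2\underline b^3}.$$
This adds $2\sigma(G/\underline b)^3(1-\beta_1)\kappa X$ to the bound on $X^2$, which proves the last claim. □

**Proof of Corollary 0.7.** We have $1-\beta_1\beta_2\ge\sqrt{(1-\beta_1)(1-\beta_2)}$, so $\Lambda\le\sqrt{1-\beta_2}$. For part 1, use $\omega=2G^2$, $\eta_y\asymp\varepsilon^2$, $\eta_x\asymp\varepsilon^6$ and $T\asymp\varepsilon^{-8}$ in (1).

For part 2, we may take $\omega=H\big(\tau G(\eta_x/\underline b+\eta_y)\big)^\alpha$. Choose $\eta_y\asymp\varepsilon^q$, $\eta_x\asymp\varepsilon^{q+4}$ and $T\asymp\varepsilon^{-q-6}$. For minimization, the terms with $\eta_y$ are absent, and we choose $\eta_x\asymp\varepsilon^q$ and $T\asymp\varepsilon^{-q-2}$. □

**Proof of Theorem 0.9.** Take $\mu=1/16$ and $\theta=c_0/15$.

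*Part 1.* Let $a$ be as in Lemma 0.18, and set
$$\mathcal Y=[0,\tfrac12]^2,\qquad f(w,y)=F(w)-a(y^++y^-),\qquad w_0=1,\quad y_0=0 .$$
Then $\Phi=F$. The square embeds isometrically in the relative interior of the three-point simplex, so it also meets the KL condition of [1]. With $\gamma^2=1-\delta^2$, use the oracle
$$g=F'(w)+\xi\sqrt{\gamma^2+\theta\operatorname{sign}(y^+-y^-)},\qquad g^y=(\xi-a,\,-\xi-a).$$
The variables $y_t^\pm/\eta_y$ are the walks of Lemma 0.18, with $R=1/(2\eta_y)$.

*Part 2.* Let $x=(w,u)\in\mathbb R\times\mathbb R^T$, $f(x)=F(w)$, $x_0=(1,0)$ and $\gamma^2=3/4-\delta^2$. Use the oracle
$$g=\Big(F'(w)+\xi\sqrt{\gamma^2+\theta s(u)},\ \tfrac12\xi\,\mathbf e_I\Big). \tag{9}$$
Here $\mathbf e_I$ is a coordinate vector. If $u$ has $k$ nonzero coordinates, set
$$I=\min\{k+1,T\},\qquad s(u)=-\operatorname{sign}\sum_{i=1}^k\beta_1^{k-i}\operatorname{sign}u_i .$$
By induction, the nonzero coordinates of $u_t$ are the first $t$, and their signs are $-\xi_0,\dots,-\xi_{t-1}$. Hence $s_t=s(u_t)=\operatorname{sign}n_{t-1}$. The bound $\mathbb En_{t-1}^4\le3(\mathbb En_{t-1}^2)^2$ and Hölder's inequality give, for $t\ge\tau$,
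$$\mathbb E[s_tn_{t-1}]=\mathbb E|n_{t-1}|\ge\sqrt{\frac{(1-\beta_1)(1-\beta_1^{2t})}{3(1+\beta_1)}}\ge\frac13\sqrt{1-\beta_1}.$$

*Both parts.* Expanding the square verifies (5) for either algorithm, and shows that $\|g\|^2+\delta^2\in[3/4,5/4]$. Both problems belong to $\mathcal C$. For $t\ge\tau$, the summand in Lemma 0.17 is at least $\frac{c_0}3\sqrt{1-\beta_1}$. For $t<\tau$, it is at least $-2$. Therefore
$$96\,\mathrm{Err}\ge\frac{\theta c_0}6\Lambda-\frac{5\tau}T .$$
Take $T_0=\lceil60\tau/(\theta c_0\Lambda)\rceil$.

Part 2 bounds both floors from below; for $\beta_1=0$ this bound is trivial. For the upper bounds, apply Theorem 0.6 with $\omega=2G^2$, let $T\to\infty$, and then let $\eta_x=\eta_y^2\to0$. For Algorithm 1, use $(1-\beta_1)\kappa\le2\Lambda$ when $\beta_1\ge1/2$. □

**Proof of Theorem 0.10.** On $\mathcal C_\alpha$, coupling through the seed gives $d_W(P_x,P_{x'})\le2\sqrt2\,\|x-x'\|^\alpha$. The upper bounds thus follow from Corollary 0.7.

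For the lower bound, suppose that $(\eta_x,T)$ gives error at most $\varepsilon$ on $\mathcal C_\alpha$. Constants below may depend on $\beta_1,\beta_2,\alpha$.

*The step must be small.* Use $f=F(w)$, $x_0=(1,0)$ and the oracle (9). Now let $u\in\mathbb R^d$ with $d\ge2T^2/(1-\beta_1)$, and let $I$ be uniform on $\{1,\dots,d\}$ and independent of $\xi$. Put
$$\mu=\frac{\beta_1}{16},\quad u_*=\frac{\eta_x(1-\beta_1)}2,\quad r_0=\frac{\beta_1u_*}4,\quad \theta=\min\Big\{\frac{\beta_1(1-\beta_1)}{30},\frac{r_0^\alpha}4\Big\}.$$
Let $\chi(z)=\Pi_{[0,1]}(2-4|z-1|/\beta_1)$, and define
$$s(u)=\max_i\chi(-u_i/u_*)-\max_i\chi(u_i/u_*).$$
Between two points at distance $r$, the function $s$ changes by at most $2\min\{1,r/r_0\}\le2(r/r_0)^\alpha$. For a fixed seed, $g$ therefore changes by at most $r^\alpha/8+2\theta(r/r_0)^\alpha\le r^\alpha$. So the problem belongs to $\mathcal C_\alpha$, and (5) holds.

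We have $|v_t-1|\le\theta+3\mu\le\beta_1/4$, and hence $|1/b_t-1|\le\beta_1/4$. Suppose that the indices $I_0,\dots,I_{T-1}$ of the numerator samples are distinct. For $k<t$, coordinate $I_k$ of $u_t/u_*$ equals
$$-\xi_k\sum_{i=k}^{t-1}\beta_1^{i-k}/b_i .$$
For $k=t-1$, its absolute value is within $\beta_1/4$ of $1$. For $k<t-1$, its absolute value is at least $(1+\beta_1)(1-\beta_1/4)\ge1+\beta_1/2$. All other coordinates vanish. Thus $s(u_t)=\xi_{t-1}$.

An index repeats with probability at most $T^2/(2d)\le(1-\beta_1)/4$. Hence $\mathbb E[s(u_t)n_{t-1}]\ge(1-\beta_1)/2$ for $t\ge1$, and the corresponding summands in Lemma 0.17 are at least $(1-\beta_1)/6$. That lemma gives both $\mathrm{Err}\ge c\theta-C/T$ and $\mathrm{Err}\ge c/T$. Together they imply $\mathrm{Err}\ge c'\min\{1,\eta_x^\alpha\}$. For small $\varepsilon$, this forces $\eta_x\le C\varepsilon^{1/\alpha}$.

*A small step is slow.* On $\mathbb R^2$, take $f=3\varepsilon\sqrt{1+w^2}$, $w_0=1/(3\varepsilon)$ and $g=(\partial_wf,\xi)$. For $\varepsilon\le1/6$, this problem belongs to $\mathcal C_\alpha$. Since $b_t\ge1$, each step moves $w$ by at most $3\varepsilon\eta_x$. While $w_t\ge1$, Lemma 0.12 gives $\|p_t\|\ge\sqrt2\,\varepsilon$. Therefore $3\varepsilon\eta_xT\ge w_0-1$, and
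$$T\ge\frac1{18\eta_x\varepsilon^2}\ge c\,\varepsilon^{-2-1/\alpha}.\qquad\square$$

**Proof of Theorem 0.11.** Put $\Gamma_T=\sum_{t<T}\eta_t$, and write $[X_t]=\Gamma_T^{-1}\sum_{t<T}\eta_tX_t$ for weighted averages. We use two facts about uniformly bounded sequences as $T\to\infty$.

- Summation by parts gives $[X_{t+1}]-[X_t]\to0$.
- If $X_t$ is $\mathcal F_{t+1}$-measurable and $k\ge0$ is fixed, then $[X_t-\mathbb E_{\max\{t-k,0\}}X_t]\to0$ almost surely.

For the second fact, write the difference as a sum of $k+1$ martingale difference sequences. Since $\sum_t\eta_t^2/\Gamma_{t+1}^2<\infty$, martingale convergence and Kronecker's lemma apply to each.

*Choice of $A$.* Choose positive integers $d,i$ with $\beta_1^d\le1/2$ and $2^{-i}\le(1-\beta_1)/24$. Put
$$k=d(i-1),\qquad r=(1-\beta_1)\beta_1^k,\qquad A=\frac{58}{(1-\beta_1)r}.$$
Let $t\ge k$, and fix all signs except $\xi_t,\xi_{t-d},\dots,\xi_{t-k}$. The resulting $2^i$ values of $n_t$ are at least $2r$ apart. Hence $\mathbb P(|n_t|<r\mid\mathcal F_{t-k})\le2^{-i}$, and almost surely
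$$\limsup\,[1_{\{|n_t|<r\}}]\le(1-\beta_1)/24. \tag{10}$$

*The dynamics near the kink.* Constants in $O(\cdot)$ now depend only on $\beta_1$, and $\lambda$ is small. Let $\phi_t=2$ if $u_t>0$, and $\phi_t=-1$ otherwise. Then $\phi_t^2=\phi_t+2$. If $\tilde\xi_t$ is the sign of the second sample,
$$S_t-1=\lambda^2\big(\phi_t+2+A^2+2A\phi_t\tilde\xi_t\big)+O(\lambda^4). \tag{11}$$
In particular, $1/b_t=1+O(\lambda^2)$. Define
$$\bar\phi_t=\beta_1\bar\phi_{t-1}+(1-\beta_1)\phi_t,\qquad \bar\phi_{-1}=0,\qquad a_t=An_t+\bar\phi_t .$$
Then $\bar\phi_t\in[-1,2]$ and $u_{t+1}=u_t-\lambda\eta_ta_t/b_t$.

Put $Y_T=[\phi_{t+1}a_t]$. The function $\pi(u)=\max\{2u,-u\}$ is convex and nonnegative, and
$$\lambda\eta_t\phi_{t+1}a_t/b_t\le\pi(u_t)-\pi(u_{t+1}).$$
Summing gives, for small $\lambda$,
$$\limsup Y_T\le O(\lambda^2)<1/4. \tag{12}$$

Let $J_t=1_{\{\phi_{t+1}\ne\phi_t\}}$. We have
$$(\phi_t-\phi_{t+1})a_t=3|a_t|J_t,\qquad \phi_ta_t=\beta_1\phi_ta_{t-1}+(1-\beta_1)(\phi_t^2+A\phi_t\xi_t).$$
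The two averaging facts therefore give, almost surely,
$$3[\,|a_t|J_t]\le(1-\beta_1)(4-Y_T)+o(1). \tag{13}$$

*The side of the kink is correlated with the noise.* We claim that, almost surely,
$$\limsup\,[\phi_{t+1}n_t]\le-\frac1{4A}. \tag{14}$$
Suppose that $A[\phi_{t+1}n_t]\ge-1/4$ along a subsequence of $T$, and work along it. Since $\phi_{t+1}\bar\phi_t\ge-2$, we have $Y_T\ge-3$. Then (13) gives $[\,|a_t|J_t]\le7/3+o(1)$. When $|n_t|\ge r$, we have $|a_t|\ge56/(1-\beta_1)$. With (10), this gives
$$[J_t]\le(1-\beta_1)/12+o(1).$$
The differences $d_t=|\phi_{t+1}-\bar\phi_t|$ satisfy $d_t\le3J_t+\beta_1d_{t-1}$, so $[d_t]\le1/4+o(1)$. Since $\phi_{t+1}\bar\phi_t\ge1-2d_t$, we get $Y_T\ge1/4-o(1)$. This contradicts (12) and proves (14).

*Drift along the kink.* Apply Lemma 0.16 with $e_t=\xi_t$ and $\theta=O(\lambda^2)$. By the averaging facts, the weighted averages of
$$W(v_t)\xi_t,\qquad U_t-U_{t+1},\qquad n_{t-1},\qquad \phi_t\tilde\xi_tn_{t-1}$$
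tend to zero almost surely. For $n_{t-1}$, this follows by averaging its recursion. Then (11) and (14) give
$$\liminf\,[n_t/b_t]\ge\frac{\beta_1\kappa\lambda^2}{8A}-O(\lambda^4).$$
Finally,
$$\frac{w_0-w_T}{\Gamma_T}=\sqrt{1-\delta^2}\,[n_t/b_t]+O(\lambda^4).$$
For sufficiently small $\lambda$, depending only on $(\beta_1,\beta_2)$, the right side has a positive lower limit. Since $f(x_T)\ge\lambda^4|w_T|$, the theorem follows. □
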